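\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\Ion}{I_{\mathrm{ion}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rf}[1]{[\textsc{#1}]}
\newcommand{\fin}{\hfill$\blacksquare$}

\begin{document}

\begin{center}
{\Large The bidomain system with cubic two-variable ionic models:\\[4pt]
a short proof of the stability and uniqueness theorems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{1. Introduction.}

\subsection*{a) The problem and the main results.}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain, and let $T>0$. In the
bidomain model of cardiac tissue, the transmembrane potential $\Phi$, the
extracellular potential $\Phi_e$ and the gating variable $W$ respond to applied
currents $I_i$, $I_e$ according to
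\begin{align}
&\partial_t\Phi-\dv\bigl(M_i\nabla(\Phi+\Phi_e)\bigr)+\Ion(\Phi,W)=I_i
 &&\text{in }\Omega\times(0,T);\tag{1.1}\\
&-\dv\bigl(M_i\nabla\Phi+(M_i+M_e)\nabla\Phi_e\bigr)=I_i+I_e
 &&\text{in }\Omega\times(0,T);\tag{1.2}\\
&\partial_tW+G(\Phi,W)=0
 &&\text{in }\Omega\times(0,T);\tag{1.3}\\
&\mathfrak n^{\mathsf T}M_i\nabla(\Phi+\Phi_e)
 =\mathfrak n^{\mathsf T}M_e\nabla\Phi_e=0
 &&\text{on }\partial\Omega\times(0,T);\tag{1.4}\\
&\Phi(0)=\Phi_0,\quad W(0)=W_0
 &&\text{in }\Omega.\tag{1.5}
\end{align}
The potential $\Phi_e$ is normalized to have spatial mean zero. The monodomain
system, with a parameter $\lambda>0$, consists of
\begin{equation}
\partial_t\Phi-\frac{\lambda}{1+\lambda}\dv(M_i\nabla\Phi)+\Ion(\Phi,W)
=\frac{\lambda I_i-I_e}{1+\lambda},\qquad
\mathfrak n^{\mathsf T}M_i\nabla\Phi\big|_{\partial\Omega}=0,\tag{1.6}
\end{equation}
together with (1.3) and (1.5). Throughout the paper, $M_i$ and $M_e$ are
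symmetric matrix functions with entries in $L^\infty(\Omega)$ such that, for some
$\mu_1,\mu_2>0$,
\begin{equation}
\mu_1|\xi|^2\le\xi^{\mathsf T}M_j(x)\,\xi\le\mu_2|\xi|^2
\qquad(j=i,e;\ \xi\in\R^3;\ \text{a.a. }x\in\Omega).\tag{1.7}
\end{equation}
The pair $(\Ion,G)$ is always the FitzHugh--Nagumo, the Rogers--McCulloch or the
linearized Aliev--Panfilov model. These models and the weak solution concept are
recalled in Section~2.

Existence of weak solutions was shown in \rf{Bourgault/Coudi\`ere/Pierre 09}. For
FitzHugh--Nagumo kinetics, a one-sided Lipschitz condition holds, and uniqueness
follows by the energy method.\footnote{See \rf{Colli Franzone/Savar\'e 02} and,
for the coupling with the torso, \rf{Boulakia/Fern\'andez/Gerbeau/Zemzemi 08}. A
stochastic version, with a gating equation of linear growth, is treated in
\rf{Bendahmane/Karlsen 18}.} In the other two models, the product $\Phi W$
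destroys this condition. Kunisch and Wagner stated stability estimates for all
three models in their work on optimal control,\footnote{\rf{Kunisch/Wagner 12} and
\rf{Kunisch/Wagner 13}.} and they gave corrected proofs in \rf{Kunisch/Wagner 14}.
The latter are the only proofs of these estimates known to us. They start from a
separately established a-priori estimate and improve the integrability of $W$
model by model. They then apply Cauchy's inequality with time-dependent
parameters, and they reach the bidomain case through a nonlocal bilinear form.

We show that all this can be replaced by one energy inequality, which is used
twice. Write $H=L^2(\Omega)$, $V=W^{1,2}(\Omega)$, and collect the data in
\[
d=(\Phi_0,W_0,I_i,I_e)\in\mathcal D
 =H\times H\times L^2(0,T;V^*)\times L^2(0,T;V^*),
\]
where $\mathcal D$ carries the Hilbert product norm. The results are the
following.

\textbf{Theorem 1.1. (Stability for the monodomain system)}\footnote{Contains
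\rf{Kunisch/Wagner 14}, Theorem 1.1.}
\emph{Let $\Omega\subset\R^3$ be a bounded Lipschitz domain, let $M_i$ satisfy
(1.7), and choose one of the three ionic models. Let $(\Phi',W')$ and
$(\Phi'',W'')$ be weak solutions of the monodomain system with data
$d',d''\in\mathcal D$, where $\norm{d''}_{\mathcal D}\le R$. Then}
\begin{multline}
\norm{\Phi'-\Phi''}^2_{C([0,T];H)}+\norm{\Phi'-\Phi''}^2_{L^2(0,T;V)}
+\norm{W'-W''}^2_{C([0,T];H)}\\
+\norm{W'-W''}^2_{W^{1,2}(0,T;H)}
\le C\,e^{CR^4}\,\norm{d'-d''}^2_{\mathcal D}.\tag{1.8}
\end{multline}
\emph{Here $C$ depends only on $\Omega$, $T$, $\mu_1$, $\mu_2$, $\lambda$ and the
parameters of the ionic model.}

\textbf{Theorem 1.2. (Stability for the bidomain system)}\footnote{Contains
\rf{Kunisch/Wagner 14}, Theorem 1.2.}
\emph{Let $\Omega\subset\R^3$ be a bounded Lipschitz domain, let $M_i$, $M_e$
satisfy (1.7), and choose one of the three ionic models. Let $(\Phi',\Phi_e',W')$
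and $(\Phi'',\Phi_e'',W'')$ be weak solutions of the bidomain system with data
$d',d''\in\mathcal D$, where $\norm{d''}_{\mathcal D}\le R$. Then}
\begin{multline}
\norm{\Phi'-\Phi''}^2_{C([0,T];H)}+\norm{\Phi'-\Phi''}^2_{L^2(0,T;V)}
+\norm{\Phi_e'-\Phi_e''}^2_{L^2(0,T;V)}\\
+\norm{W'-W''}^2_{C([0,T];H)}+\norm{W'-W''}^2_{W^{1,2}(0,T;H)}
\le C\,e^{CR^4}\,\norm{d'-d''}^2_{\mathcal D}.\tag{1.9}
\end{multline}
\emph{Here $C$ depends only on $\Omega$, $T$, $\mu_1$, $\mu_2$ and the parameters
of the ionic model.}

\textbf{Theorem 1.3. (Uniqueness)}\footnote{Together with the known existence
result, quoted below as Theorem 1.4, this contains \rf{Kunisch/Wagner 14},
Theorems 1.3 and 1.4.}
\emph{Under the same assumptions on $\Omega$, the conductivities and the ionic
model, each of the two systems has at most one weak solution for given data
$d\in\mathcal D$.}

These statements ask less than those of Kunisch and Wagner. The initial value
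$W_0$ lies in $L^2(\Omega)$ rather than $L^4(\Omega)$,\footnote{Or $L^{8/3}(\Omega)$
and $L^3(\Omega)$, depending on the model, as in Remarks 3.4 and 3.5 there.} the
initial values of the two solutions may differ, and only one of the two sets of
data has to be bounded by $R$.

The proof rests on three observations.
\begin{enumerate}
\item[1)] The cubic term controls the square of
$(|\Phi'|+|\Phi''|)\,|\Phi'-\Phi''|$. We keep this contribution instead of
discarding it. It absorbs every nonlinear term but one, and it also bounds
$\partial_t(W'-W'')$.
\item[2)] The remaining term is $W''(\Phi'-\Phi'')^2$. The diffusion absorbs it,
and only the $L^2(\Omega)$-norm of $W''$ is needed for this.
\item[3)] That term vanishes if the second solution is zero. Hence the same
inequality supplies the a-priori bound for $W''$.
\end{enumerate}
The individual devices are not new. For the bidomain system without a gating
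variable, testing with both potentials and the weighted monotonicity in 1) appear
in \rf{Andreianov/Bendahmane/Karlsen/Pierre 11}.\footnote{See condition (8) and
Theorem 2.5 in the arXiv version.} The absorption in 2) is the classical use of
Ladyzhenskaya's inequality, familiar from the uniqueness proof for the plane
Navier--Stokes equations. Our contribution is their combination with 3) for the
coupled system.

Section 2 contains the definitions and two elementary lemmas. Theorems 1.1--1.3
are proved in Section 3, where we also estimate $\partial_t(\Phi'-\Phi'')$. The
paper \rf{Kunisch/Wagner 14} further asserts, as its Theorem 1.5, that
$\Phi\in L^4(0,T;V)$ whenever $\Phi_0,W_0\in H$ and $I_i,I_e\in L^4(0,T;H)$. This
assertion is independent of the stability theorems, and we show in Section 4 that
it is false.

\subsection*{b) Notations.}

We put $\Omega_T=\Omega\times(0,T)$ and $V_0=\{\psi\in V:\int_\Omega\psi\,dx=0\}$.
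The norm of $L^p(\Omega)$ is $\norm{\cdot}_p$, the inner product of $H$ is
$(\cdot,\cdot)$, and the duality between $V^*$ and $V$ is
$\langle\cdot,\cdot\rangle$. Primes distinguish two solutions and never denote
derivatives. In Sections 2 and 3, the letters $C$ and $K$ stand for positive
constants with the dependences listed in the theorems. They do not depend on
the data or on the solutions.

\subsection*{c) Results taken from the literature.}

On a bounded Lipschitz domain in $\R^3$, we have Poincar\'e's inequality
$\norm{\psi}_V\le C\norm{\nabla\psi}_2$ for $\psi\in V_0$ and Sobolev's inequality
$\norm{\psi}_6\le C\norm{\psi}_V$ for $\psi\in V$. The latter and H\"older's
inequality give
\begin{equation}
\norm{\psi}_4^2\le\norm{\psi}_2^{1/2}\norm{\psi}_6^{3/2}
\le C\,\norm{\psi}_2^{1/2}\norm{\psi}_V^{3/2}\qquad\forall\,\psi\in V.\tag{1.10}
\end{equation}
The next theorem is not used in the proofs of Theorems 1.1--1.3. It turns ``at
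most one'' into ``exactly one'', and it provides the solution examined in
Section 4.

\textbf{Theorem 1.4. (Existence)}\footnote{\rf{Kunisch/Wagner 12}, Theorem 2.2,
and \rf{Kunisch/Wagner 13}, Theorem 2.5, as restated in \rf{Kunisch/Wagner 14},
Subsections 2.b) and 2.e). See also \rf{Bourgault/Coudi\`ere/Pierre 09}.}
\emph{Under the assumptions of Theorem 1.3, the monodomain system has a weak
solution for every $d\in\mathcal D$. The bidomain system has a weak solution for
every $d\in\mathcal D$ with $\langle I_i(t)+I_e(t),1\rangle=0$ for almost all $t$.}

\section*{2. Weak solutions and two elementary lemmas.}

\subsection*{a) The three ionic models.}

With parameters $0<a<1$ and $b,\varepsilon,\kappa>0$, all three models have the
form
\begin{equation}
\Ion(\varphi,w)=b\,\varphi(\varphi-a)(\varphi-1)+(1-\sigma+\sigma\varphi)\,w,
\qquad G(\varphi,w)=\varepsilon w-\varepsilon\kappa\,g(\varphi),\tag{2.1}
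\end{equation}
where
\begin{center}
\begin{tabular}{lll}
FitzHugh--Nagumo:&$\sigma=0$, $b=1$,&$g(\varphi)=\varphi$;\\
Rogers--McCulloch:&$\sigma=1$,&$g(\varphi)=\varphi$;\\
linearized Aliev--Panfilov:&$\sigma=1$,&$g(\varphi)=(a+1)\varphi-\varphi^2$.
\end{tabular}
\end{center}

\textbf{Lemma 2.1. (Pointwise inequalities)}
\emph{For real numbers $\varphi',\varphi'',w',w''$, put}
\begin{gather*}
u=\varphi'-\varphi'',\qquad w=w'-w'',\qquad z=(|\varphi'|+|\varphi''|)\,|u|,\\
\delta I=\Ion(\varphi',w')-\Ion(\varphi'',w''),\qquad
\delta G=G(\varphi',w')-G(\varphi'',w'').
\end{gather*}
\emph{Then}
\begin{align}
\delta I\cdot u+\delta G\cdot w&\ge\tfrac b8\,z^2-|w''|\,u^2-C\,(u^2+w^2);
\tag{2.2}\\
|\delta G|&\le C\,(z+|u|+|w|).\tag{2.3}
\end{align}

\textbf{Proof.} Since $\varphi'w'-\varphi''w''=w''u+\varphi'w$, we have
\begin{equation}
\delta I=b\,(\varphi'^2+\varphi'\varphi''+\varphi''^2)\,u+\sigma w''u
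+b\,\bigl(a-(a+1)(\varphi'+\varphi'')\bigr)\,u+(1-\sigma+\sigma\varphi')\,w.
\tag{2.4}
\end{equation}
Further, $\delta G$ is a fixed linear combination of $w$, $u$ and
$(\varphi'+\varphi'')u$, which gives (2.3). It follows that
\[
\delta I\cdot u+\delta G\cdot w
=b\,(\varphi'^2+\varphi'\varphi''+\varphi''^2)\,u^2+\sigma w''u^2+r,
\]
where $r$ is a fixed linear combination of
\[
u^2,\quad uw,\quad w^2,\quad(\varphi'+\varphi'')u^2,\quad\varphi'uw,\quad
(\varphi'+\varphi'')uw.
\]
With $s=|u|+|w|$, each of these six terms is at most $(z+s)s$ in modulus. Hence
$|r|\le K(z+s)s\le\frac b8z^2+Cs^2$. Finally,
$\varphi'^2+\varphi'\varphi''+\varphi''^2\ge\frac12(\varphi'^2+\varphi''^2)
\ge\frac14(|\varphi'|+|\varphi''|)^2$, so the leading term is at least
$\frac b4z^2$. This proves (2.2). \fin

\subsection*{b) The weak formulations.}

We use the solution concept of \rf{Kunisch/Wagner 14}. A \emph{weak solution of
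the bidomain system} with data $d\in\mathcal D$ is a triple
\begin{equation}
\Phi\in C([0,T];H)\cap L^2(0,T;V)\cap L^4(\Omega_T),\quad
\Phi_e\in L^2(0,T;V_0),\quad W\in C([0,T];H)\tag{2.5}
\end{equation}
which satisfies (1.5) and
\begin{align}
&\frac d{dt}(\Phi,\psi)+\int_\Omega\Bigl(\nabla\psi^{\mathsf T}M_i
 \nabla(\Phi+\Phi_e)+\Ion(\Phi,W)\,\psi\Bigr)dx=\langle I_i,\psi\rangle
 &&\forall\,\psi\in V;\tag{2.6}\\
&\int_\Omega\nabla\psi^{\mathsf T}\bigl(M_i\nabla(\Phi+\Phi_e)
 +M_e\nabla\Phi_e\bigr)\,dx=\langle I_i+I_e,\psi\rangle
 &&\forall\,\psi\in V_0;\tag{2.7}\\
&\frac d{dt}(W,\psi)+(G(\Phi,W),\psi)=0
 &&\forall\,\psi\in H.\tag{2.8}
\end{align}
Equations (2.6) and (2.8) hold in the sense of distributions on $(0,T)$, and (2.7)
holds for almost all $t$. By (2.1), (2.5) and H\"older's inequality,
\begin{equation}
\Ion(\Phi,W)\in L^{4/3}(\Omega_T),\qquad G(\Phi,W)\in L^2(\Omega_T).\tag{2.9}
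\end{equation}
In particular, (2.8) says that $W\in W^{1,2}(0,T;H)$ and $\partial_tW=-G(\Phi,W)$.

A \emph{weak solution of the monodomain system} is a pair $(\Phi,W)$ as in (2.5)
which satisfies (1.5), (2.8) and, with $J=(\lambda I_i-I_e)/(1+\lambda)$,
\begin{equation}
\frac d{dt}(\Phi,\psi)+\int_\Omega\Bigl(\frac\lambda{1+\lambda}
\nabla\psi^{\mathsf T}M_i\nabla\Phi+\Ion(\Phi,W)\,\psi\Bigr)dx
=\langle J,\psi\rangle\qquad\forall\,\psi\in V.\tag{2.10}
\end{equation}

The following standard fact\footnote{Cf.\
\rf{Andreianov/Bendahmane/Karlsen/Pierre 11}, Lemma 2.3.} allows us to test (2.6)
with a difference of solutions.

\textbf{Lemma 2.2. (Chain rule)}
\emph{Let $u\in C([0,T];H)\cap L^2(0,T;V)\cap L^4(\Omega_T)$, $f\in L^2(0,T;V^*)$
and $q\in L^{4/3}(\Omega_T)$. Assume that
$\frac d{dt}(u,\psi)=\langle f,\psi\rangle+\int_\Omega q\psi\,dx$ in the sense of
distributions for every $\psi\in V$. Then $\norm{u}_2^2$ is absolutely continuous
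on $[0,T]$, and
$\frac12\frac d{dt}\norm u_2^2=\langle f,u\rangle+\int_\Omega qu\,dx$ almost
everywhere.}

\textbf{Proof.} Fix $0<s<t<T$. Let the index $h$ denote mollification in time with
radius $h<\min(s,T-t)$. Then $u_h\in C^1([s,t];V)$, and
$(\partial_tu_h,\psi)=\langle f_h,\psi\rangle+\int_\Omega q_h\psi\,dx$ at every
time in $[s,t]$ and for every $\psi\in V$. Choosing $\psi=u_h(\tau)$ at time
$\tau$ and integrating, we get
\[
\tfrac12\norm{u_h(t)}_2^2-\tfrac12\norm{u_h(s)}_2^2
=\int_s^t\Bigl(\langle f_h,u_h\rangle+\int_\Omega q_hu_h\,dx\Bigr)d\tau.
\]
As $h\to0$, the functions $u_h$, $f_h$, $q_h$ converge on $[s,t]$ in the norms of
the spaces named in the hypothesis. So the identity holds without the index $h$,
and by continuity it extends to $s=0$ and $t=T$. \fin

\section*{3. Proof of the stability estimates.}

\subsection*{a) Proof of Theorem 1.2.}

Put
\[
u=\Phi'-\Phi'',\quad u_e=\Phi_e'-\Phi_e'',\quad w=W'-W'',\quad
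f_i=I_i'-I_i'',\quad f_e=I_e'-I_e'',
\]
and define $z$, $\delta I$, $\delta G$ pointwise as in Lemma 2.1. Note that
$z\in L^2(\Omega_T)$ by (2.5). Further, let
\[
y(t)=\norm{u(t)}_2^2+\norm{w(t)}_2^2,\qquad
N(t)=\norm{f_i(t)}_{V^*}^2+\norm{f_e(t)}_{V^*}^2,\qquad
\rho=\max_{0\le t\le T}\norm{W''(t)}_2 .
\]
The number $\rho$ is finite by (2.5).

$\bullet$ \textbf{Step 1.} \emph{The energy inequality.} We test the differences
of the equations (2.6), (2.7) and (2.8) with $u$, $u_e$ and $w$, respectively, and
add the results. This is justified by (2.9) and Lemma 2.2. Thus $y$ is absolutely
continuous, and for almost all $t$,
\begin{multline}
\frac12\frac{dy}{dt}
+\int_\Omega\Bigl(\nabla(u+u_e)^{\mathsf T}M_i\nabla(u+u_e)
+\nabla u_e^{\mathsf T}M_e\nabla u_e\Bigr)dx
+\int_\Omega(\delta I\cdot u+\delta G\cdot w)\,dx\\
=\langle f_i,u\rangle+\langle f_i+f_e,u_e\rangle.\tag{3.1}
\end{multline}
By (1.7) and $|\xi|^2+|\eta|^2\le3(|\xi+\eta|^2+|\eta|^2)$, the first integral is
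at least $\frac{\mu_1}3(\norm{\nabla u}_2^2+\norm{\nabla u_e}_2^2)$. By
Poincar\'e's inequality for $u_e$, it is therefore at least
\[
3\nu\,\bigl(\norm u_V^2+\norm{u_e}_V^2\bigr)-Cy
\]
with some $\nu=\nu(\Omega,\mu_1)>0$. By (2.2), the second integral is at least
$\frac b8\norm z_2^2-\int_\Omega|W''|u^2\,dx-Cy$. Here (1.10) and Young's
inequality give
\[
\int_\Omega|W''|\,u^2\,dx\le\rho\,\norm u_4^2
\le C\rho\,\norm u_2^{1/2}\norm u_V^{3/2}\le\nu\,\norm u_V^2+C\rho^4y.
\]
The right-hand side of (3.1) is at most $\nu(\norm u_V^2+\norm{u_e}_V^2)+CN$.
Altogether,
\begin{equation}
\frac12\frac{dy}{dt}+\nu\,\bigl(\norm u_V^2+\norm{u_e}_V^2\bigr)
+\frac b8\norm z_2^2\le C(1+\rho^4)\,y+CN.\tag{3.2}
\end{equation}
Since $y(0)+\int_0^TN\,dt=\norm{d'-d''}_{\mathcal D}^2$, Gronwall's lemma yields
\begin{equation}
\max_{[0,T]}y+\int_0^T\bigl(\norm u_V^2+\norm{u_e}_V^2+\norm z_2^2\bigr)\,dt
\le C\,e^{C\rho^4}\,\norm{d'-d''}_{\mathcal D}^2.\tag{3.3}
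\end{equation}
So far we have not used the bound $R$. Hence (3.3) holds for any two weak
solutions.

$\bullet$ \textbf{Step 2.} \emph{Comparison with the zero solution.} Since
$\Ion(0,0)=G(0,0)=0$, the zero triple is a weak solution with zero data. Apply
(3.3) with an arbitrary weak solution $(\Phi,\Phi_e,W)$, with data $d$, in the
first place and the zero solution in the second. For this pair, $\rho=0$ and
$z=\Phi^2$, so that
\begin{equation}
\norm W^2_{C([0,T];H)}+\norm\Phi^4_{L^4(\Omega_T)}\le C\,\norm d_{\mathcal D}^2.
\tag{3.4}
\end{equation}
For the original pair, (3.4) shows that $\rho\le CR$. Consequently, the right-hand
side of (3.3) is at most $Ce^{CR^4}\norm{d'-d''}_{\mathcal D}^2$.

$\bullet$ \textbf{Step 3.} \emph{The time derivative of $w$.} From
$\partial_tw=-\delta G$ and (2.3), we obtain
\[
\norm w^2_{W^{1,2}(0,T;H)}\le C\int_0^T\bigl(\norm z_2^2+y\bigr)\,dt.
\]
Thus every term on the left of (1.9) is bounded by a constant times the left-hand
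side of (3.3), and Step 2 gives (1.9). \fin

\subsection*{b) Proof of Theorems 1.1 and 1.3.}

Let $(\Phi,W)$ be a weak solution of the monodomain system. Put $M_e=\lambda M_i$
and
\[
\Phi_e=-\frac1{1+\lambda}\Bigl(\Phi-\frac1{|\Omega|}\int_\Omega\Phi\,dx\Bigr).
\]
Then
$M_i\nabla(\Phi+\Phi_e)=\frac\lambda{1+\lambda}M_i\nabla\Phi=-M_e\nabla\Phi_e$.
By (2.10), the triple $(\Phi,\Phi_e,W)$ is therefore a weak solution of the
bidomain system with data $(\Phi_0,W_0,J,-J)$. These data are the image of $d$
under a bounded linear map of $\mathcal D$ into itself. Moreover, $M_i$ and $M_e$
satisfy (1.7) with the constants $\min(1,\lambda)\mu_1$ and $\max(1,\lambda)\mu_2$.
Hence (1.8) follows from (1.9).

Theorem 1.3 is the case $d'=d''$ of the two estimates. \fin

\subsection*{c) A corollary and a remark.}

\textbf{Corollary 3.1. (The time derivative of the transmembrane
potential)}\footnote{Contains the $W^{1,1}(0,T;V^*)$-estimate of
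\rf{Kunisch/Wagner 14}, Corollaries 3.2 and 3.3, in the form (3.81) derived there.}
\emph{In Theorem 1.1 or 1.2, assume also that $\norm{d'}_{\mathcal D}\le R$. Then,
with a constant $C_R$ which depends in addition on $R$,}
\[
\norm{\Phi'-\Phi''}_{W^{1,4/3}(0,T;V^*)}\le C_R\,\norm{d'-d''}_{\mathcal D}.
\]

\textbf{Proof.} By Subsection 3.b), it suffices to treat the bidomain system. With
$m=1+|\Phi'|+|\Phi''|$, formula (2.4) gives
$|\delta I|\le Cm(z+|u|+|w|)+|W''||u|$. By H\"older's inequality,
\[
\norm{\delta I}_{L^{4/3}(\Omega_T)}
\le C\,\norm m_{L^4(\Omega_T)}\bigl\lVert z+|u|+|w|\bigr\rVert_{L^2(\Omega_T)}
+C\rho\,\norm u_{L^2(0,T;L^4(\Omega))}.
\]
By (3.3) and (3.4), this is at most $C_R\norm{d'-d''}_{\mathcal D}$. The difference
of the equations (2.6) and the imbedding $L^{4/3}(\Omega)\hookrightarrow V^*$ give
\[
\norm{\partial_tu}_{V^*}\le
C\bigl(\norm u_V+\norm{u_e}_V+\norm{\delta I}_{4/3}+\norm{f_i}_{V^*}\bigr)
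\]
for almost all $t$. Now take the norm of $L^{4/3}(0,T)$ and use (1.9). \fin

\textbf{Remark 3.2.} In the linearized Aliev--Panfilov model, $\partial_tw$
contains the term $(\Phi'+\Phi'')u$. In \rf{Kunisch/Wagner 14}, (3.55), this term
is estimated through $\norm u_{L^4(\Omega_T)}$, a norm for which no Lipschitz bound
is derived there. Step 3 needs no such bound, since (3.3) controls the product
itself.

\section*{4. A counterexample to the higher regularity assertion.}

Theorem 1.5 of \rf{Kunisch/Wagner 14} is deduced from a two-sided bound, (2.107)
there, for $\frac d{dt}\norm\Phi_2^2$. The lower half of this bound is sought by
testing with $-\Phi$. That only multiplies the upper bound by $-1$ and gives no
new information. The next proposition shows that the assertion itself fails for
initial values in $L^2(\Omega)$.

\textbf{Proposition 4.1.}
\emph{Let $\Omega=(0,\pi)^3$, let $M_i=M_e$ be the identity matrix, and let}
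\[
I_i=I_e=0,\qquad W_0=0,\qquad
\Phi_0(x)=\sum_{j=1}^\infty\frac{\cos(2^jx_1)}j\in L^2(\Omega).
\]
\emph{Then, for each of the three ionic models, the weak solution of the bidomain
system satisfies $\Phi\notin L^4(0,T;V)$. The same is true for the monodomain
system with $\lambda=1$.}

\textbf{Proof.} The solutions exist by Theorem 1.4. By Subsection 3.b), it suffices
to treat the bidomain system. Testing (2.7) with $\Phi_e$ gives
$\norm{\nabla\Phi_e}_2\le\norm{\nabla\Phi}_2$ for almost all $t$.

Suppose that $\Phi\in L^4(0,T;V)$. In this proof, $C$ may depend on the solution
but not on $k$. For an integer $k\ge T^{-1/2}$, put $\psi_k=\cos(kx_1)$. Since the
mean of $\norm\Phi_V^4$ over $(0,k^{-2})$ is at most $Ck^2$, there is a time
$t\in(0,k^{-2})$ with $\norm{\Phi(t)}_V\le Ck^{1/2}$. Integration by parts gives
\[
|(\Phi(t),\psi_k)|
=\frac1k\,\Bigl|\int_\Omega\partial_{x_1}\Phi(t)\,\sin(kx_1)\,dx\Bigr|
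\le Ck^{-1/2}.
\]
We integrate (2.6) with $\psi=\psi_k$ over $(0,t)$. Using $|\psi_k|\le1$,
$|\nabla\psi_k|\le k$, (2.9) and H\"older's inequality, we find
\[
|(\Phi_0,\psi_k)|\le|(\Phi(t),\psi_k)|+Ck\,t^{3/4}\norm\Phi_{L^4(0,T;V)}
+C\,t^{1/4}\norm{\Ion(\Phi,W)}_{L^{4/3}(\Omega_T)}\le Ck^{-1/2}.
\]
For $k=2^j$, however, the left-hand side equals $\pi^3/(2j)$. This is a
contradiction for large $j$. \fin

\section*{References.}

\begin{enumerate}\small
\item \rf{Andreianov/Bendahmane/Karlsen/Pierre 11} Andreianov, B.; Bendahmane, M.;
Karlsen, K.~H.; Pierre, C.: \emph{Convergence of discrete duality finite volume
schemes for the cardiac bidomain model.} Netw. Heterog. Media \textbf{6} (2011),
195--240; arXiv:1010.2718

\item \rf{Bendahmane/Karlsen 18} Bendahmane, M.; Karlsen, K.~H.:
\emph{Stochastically forced cardiac bidomain model.} arXiv:1803.08537 (2018)

\item \rf{Boulakia/Fern\'andez/Gerbeau/Zemzemi 08} Boulakia, M.; Fern\'andez,
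M.~A.; Gerbeau, J.-F.; Zemzemi, N.: \emph{A coupled system of PDEs and ODEs arising
in electrocardiograms modeling.} Appl. Math. Res. Express (2008)

\item \rf{Bourgault/Coudi\`ere/Pierre 09} Bourgault, Y.; Coudi\`ere, Y.; Pierre,
C.: \emph{Existence and uniqueness of the solution for the bidomain model used in
cardiac electrophysiology.} Nonlinear Anal. Real World Appl. \textbf{10} (2009),
458--482

\item \rf{Colli Franzone/Savar\'e 02} Colli Franzone, P.; Savar\'e, G.:
\emph{Degenerate evolution systems modeling the cardiac electric field at micro-
and macroscopic level.} In: Evolution Equations, Semigroups and Functional
Analysis. Birkh\"auser; Basel 2002, 49--78

\item \rf{Kunisch/Wagner 12} Kunisch, K.; Wagner, M.: \emph{Optimal control of the
bidomain system (I): The monodomain approximation with the Rogers--McCulloch
model.} Nonlinear Anal. Real World Appl. \textbf{13} (2012), 1525--1550

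\item \rf{Kunisch/Wagner 13} Kunisch, K.; Wagner, M.: \emph{Optimal control of the
bidomain system (II): Uniqueness and regularity theorems for weak solutions.}
Ann. Mat. Pura Appl. \textbf{192} (2013), 951--986

\item \rf{Kunisch/Wagner 14} Kunisch, K.; Wagner, M.: \emph{Optimal control of the
bidomain system (IV): Corrected proofs of the stability and regularity theorems.}
arXiv:1409.6904 (2014). Theorem and formula numbers refer to the version dated
18 August 2015.
\end{enumerate}

\end{document}
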